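\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{Hiding the Close Calls:\\ Credible Cheap Talk by Garbling What the Players Agree On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garbling a sender's information can improve cheap talk by hiding a conflict of interest. We ask what is gained by garbling information about which there is no conflict. A finite sender-receiver game is played together with $n$ independent, identically distributed yes-or-no questions on which the players have the same utility, and utilities are additive. If the stake of a question can be arbitrarily small, a filter turns every obedient outcome of the game into an exact equilibrium outcome, with a \emph{total} loss on the questions that vanishes as $n$ grows. This includes the receiver's first best and the sender's Bayesian persuasion optimum. If stakes are bounded away from zero, these two benchmarks can be approached only when the questions were not needed. For finitely supported stakes that may be zero, we find the worst-case number of questions required, up to a constant factor. When all stakes equal $\delta$, we show that the limiting loss needed for a deterministic obedient outcome is, up to $4\delta$, the value of a fractional covering program. The filters are error-correcting codes.
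\end{abstract}

\section{Introduction}

A dealer offers a collector a painting that is equally likely to be an original (\textbf{O}) or a fake (\textbf{F}). Both get $0$ if there is no sale, and a sale gives the following utilities.
$$\begin{array}{|c||c|c|}
\hline
\mbox{Type} & \mbox{Dealer} & \mbox{Collector}\\
\hline\hline
\textbf{O} & 1 & 1\\
\hline
\textbf{F} & 1 & -2\\
\hline
\end{array}$$
The dealer also advises the collector on $n\ge 2$ routine questions, such as whether to lend some other piece to an exhibition. On question $i$, ``yes'' is better than ``no'' by $\theta_i$ for both of them, so a wrong answer costs each $|\theta_i|$. The $\theta_i$ are uniform on $[-3,3]$, and independent of each other and of the painting.

If the dealer knows the $\theta_i$, the collector gains nothing from her advice on the painting, whatever she knows about it. Indeed, her utility from a message does not depend on the type of the painting. Writing $q_O,q_F$ for the probabilities of a sale and $L_O,L_F$ for the expected costs of wrong answers given each type, every equilibrium therefore has $q_O-L_O=q_F-L_F$. The collector gets $\frac12(q_O-L_O-2q_F-L_F)=-\frac12(q_F+2L_F)\le 0$.

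Now suppose that the dealer sees only a list of $n$ answers, in which the number of ``yes'' entries is even if and only if the painting is an original. The list consists of the right answers, except that, if their parity is wrong, the answer with the smallest $|\theta_i|$ is reversed. The dealer forwards the list, and the collector follows it and buys when the parity is even. To sell a fake, the dealer must change some answer. The filter could do so cheaply because it knew which question was the closest call. The dealer does not know this, and each change costs her $\frac32-\frac{3}{n(n+1)}\ge 1$ in expectation. So she is honest, and each player gets $\frac12-\frac{3}{2(n+1)}$. As $n$ grows, the collector approaches his first best.

Arieli, Geffner and Tennenholtz~\cite{AGT} computed the optimal filters of the sender's information when there are two actions. Their filters distort the recommendation only in states where the players disagree. The example, which has more than two actions, leads to a different question: \emph{how much credibility can a filter obtain by garbling matters on which the players fully agree, and at what price?}

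We study this question for an arbitrary finite game accompanied by i.i.d.\ agreed yes-or-no questions. If these have close calls, meaning stakes that are zero or arbitrarily close to it, the sender's incentive constraints disappear at a vanishing total cost. Without close calls they do not (Theorem~\ref{thm:main}). For a fixed finitely supported stake distribution with ties, the worst-case number of questions needed is $\Theta(G+\log\ell+\log(1/\epsilon))$, where $G$ bounds the sender's utility, $\ell$ is the number of actions and $\epsilon$ is the permitted loss (Theorem~\ref{thm:number}). If all stakes equal $\delta$, the price of a deterministic obedient outcome is given by a linear program, up to an additive $4\delta$ (Theorem~\ref{thm:price}).

\subsection{Related Literature}

Ivanov~\cite{Ivanov} showed that a receiver benefits from coarsening the information of a biased expert. Lyu and Suen~\cite{LS} found the sender-optimal information when there are two states, and \cite{AGT} treats two actions. In these settings the sender's incentives remain a real constraint. For example, filters add nothing when the sender's utility is state independent~\cite{LS}, the case studied by Lipnowski and Ravid~\cite{LR}.

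The closest result to Theorem~\ref{thm:main} is due to Kr\"ahmer~\cite{Krahmer}, whose receiver virtually attains his first best by choosing the sender's information structure secretly and cross-checking her report. Cross-checking is also possible with several senders~\cite{AGT,AER}. We have one sender, a public filter, and a receiver who has no private information and never detects a lie. Linking many contested decisions through rankings or quotas is another source of credibility~\cite{CH,JS}, but quotas support only outcomes that satisfy a cyclical monotonicity condition (see Lin and Liu~\cite{LL}). We have a single contested decision and need no such condition, so we reach all the outcomes of Bayesian persuasion~\cite{KG}. Wrong answers resemble burned money~\cite{AB}. However, burned money deters a lie by the \emph{difference} between the costs of two messages, whereas in Theorem~\ref{thm:price} a lie is deterred by their \emph{sum}.

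Our constructions borrow from steganography and coding theory. Anderson and Petitcolas~\cite{AP} proposed to store a bit in the parity of a block by changing its least conspicuous entry. Fridrich et al.~\cite{FGLS} introduced wet paper codes, which satisfy linear equations using only positions unknown to the reader. Section~\ref{sec:price} uses BCH codes, whose covering properties were studied through character sums by Tiet\"av\"ainen~\cite{Tiet}, among others. To obtain an equilibrium from such codes, we must also control the sender's posterior after every signal.

Section~\ref{sec:defs} sets up the model and Section~\ref{sec:results} states the three theorems. Sections~\ref{sec:main}, \ref{sec:number} and~\ref{sec:price} prove them, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Basic Definitions}\label{sec:defs}

\subsection{Filtered Information Transmission Games}

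Following~\cite{AGT}, a game $\Gamma=(A,\Omega,p,u)$ has a finite set of actions $A$, a finite set of states $\Omega$, a prior $p$, and utilities $u_s,u_r:\Omega\times A\to\mathbb{R}$ for the sender (she) and the receiver (he). A \emph{filter} is a commonly known randomized map from states to signals. The sender sees only the signal and sends a message from a finite set, which may be taken as large as needed. The receiver sees only the message and plays an action.

In a Nash equilibrium, any two messages $x,x'$ that have positive probability satisfy:
\begin{itemize}
\item[(R)] Conditional on $x$ being sent, the response to $x$ is optimal for the receiver.
\item[(S)] Conditional on $x$ being sent, the sender weakly prefers the response to $x$ to the response to $x'$.
\end{itemize}
Conversely, if a filter with finitely many signals and a response to each signal satisfy (R) and (S), then forwarding the signal is an equilibrium. Unused messages are treated like some fixed used one. We call such an arrangement a \emph{filtered equilibrium}. For $t\in\{s,r\}$, let $V_t(\Gamma)$ be the supremum of $t$'s utility over filtered equilibria.

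An \emph{outcome} is a map $\phi:\Omega\to\Delta(A)$. Let $P(a)$ be the overall probability of $a$ under $\phi$, and let $A_\phi=\{a:P(a)>0\}$. The outcome is \emph{obedient} if every $a\in A_\phi$ is optimal for the receiver conditional on $a$ being drawn. It is \emph{deterministic} if every $\phi(\omega)$ is a single action. Let $W_t(\Gamma)$ be $t$'s maximal utility over obedient outcomes. Thus $W_r$ is the receiver's first best, which is attained by a deterministic outcome, and $W_s$ is the value of Bayesian persuasion.

\subsection{Agreed Questions}

Let $\theta_1,\theta_2,\dots$ be i.i.d.\ integrable real random variables, independent of $\omega$, with $\Pr[\theta_i>0]>0$ and $\Pr[\theta_i<0]>0$. Question $i$ has \emph{right answer} $y_i=\mathbf 1[\theta_i\ge0]$ and \emph{stake} $c_i=|\theta_i|$. In the game $\Gamma_n$ the state is $(\omega,\theta)$ with $\theta=(\theta_1,\dots,\theta_n)$, the receiver plays $(a,z)\in A\times\{0,1\}^n$, and player $t$ gets
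$$u_t(\omega,a)-\sum_{i=1}^n c_i|z_i-y_i|.$$
The \emph{loss} $L$ of an equilibrium is the expectation of this sum. Note that we do not divide by $n$. The \emph{outcome} of an equilibrium is the law of $a$ given $\omega$.

We use the following parameters:
$$m_v=\E[c_i\mid y_i=v]>0,\qquad m=\min(m_0,m_1),\qquad e(n)=\E[\min(c_1,\dots,c_n)].$$
Let $\cmin$ and $\cmax$ be the essential infimum and supremum of $c_i$. By dominated convergence, $e(n)\to\cmin$. We say that there are \emph{close calls} if $\cmin=0$.

Since utilities are additive, the response to a message $x$ matters only through its marginals $\alpha(x)\in\Delta(A)$ and $z(x)\in[0,1]^n$. We have $-c_i|z_i-y_i|=\theta_iz_i-\max(\theta_i,0)$. Hence (R) says that $\alpha(x)$ is optimal in $\Gamma$ given $x$, that $z_i(x)=1$ if $\E[\theta_i\mid x]>0$, and that $z_i(x)=0$ if $\E[\theta_i\mid x]<0$. Condition (S) becomes
\begin{equation}\label{eq:S}
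\E\big[u_s(\omega,\alpha(x'))-u_s(\omega,\alpha(x))\mid x\big]\ \le\ \sum_{i}\E[\theta_i\mid x]\,\big(z_i(x)-z_i(x')\big).
\end{equation}
By (R), every equilibrium outcome is obedient. Also, an extra question can be accommodated at no loss by appending its right answer to the signal. Therefore
$$V_t(\Gamma)\le V_t(\Gamma_1)\le V_t(\Gamma_2)\le\dots\le W_t(\Gamma).$$

\subsection{The Price of an Outcome}

Let $\lambda_n(\phi)$ be the infimum of the loss over filtered equilibria of $\Gamma_n$ whose outcome is exactly $\phi$, or $\infty$ if there are none. It is nonincreasing in $n$, and we call $\lambda(\phi)=\lim_n\lambda_n(\phi)$ the \emph{price} of $\phi$.

For $a,a'\in A_\phi$, the sender's gain from replacing the recommendation $a$ by $a'$ is
$$g(a,a')=\E[u_s(\omega,a')-u_s(\omega,a)\mid a].$$
We associate with $\phi$ the fractional covering program
$$C(\phi)=\min\Big\{\sum_{a\in A_\phi}P(a)\rho_a\ :\ \rho_a+\rho_{a'}\ge g(a,a')\ \mbox{ for all } a,a'\in A_\phi\Big\}.$$
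The constraints with $a=a'$ say that $\rho_a\ge0$. Throughout, $d$ denotes the $\ell_1$ distance between points or sets. On binary vectors this is the Hamming distance.

\section{Main Results}\label{sec:results}

Our first result identifies close calls as the condition under which credibility is free.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite game and $t\in\{s,r\}$.
\begin{itemize}
\item[(a)] For every obedient outcome $\phi$ there is an integer $N$ such that $\lambda_n(\phi)\le N\,e(\lfloor n/N\rfloor)$ for all large $n$. Hence, if $\cmin=0$, every obedient outcome has price $0$ and $V_t(\Gamma_n)\to W_t(\Gamma)$.
\item[(b)] If $\cmin>0$ and $V_t(\Gamma)<W_t(\Gamma)$, then $\sup_nV_t(\Gamma_n)<W_t(\Gamma)$.
\end{itemize}
\end{theorem}

Part (a) applies even if $\Gamma$ is zero-sum. For stakes that are uniform on $[0,\cmax]$ it gives a loss of $O(1/n)$, and inequality~\eqref{eq:rate} below shows that this rate cannot be improved in general.

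If $\theta_i$ has finite support, then $\Gamma_n$ is a finite game as in~\cite{AGT}, and a close call is a tie. In this case few questions are needed, and their number does not depend on $|\Omega|$.

\begin{theorem}\label{thm:number}
Fix a finitely supported law of $\theta_i$ with $\Pr[\theta_i=0]>0$. For $\ell\ge2$, $G\ge1$ and $0<\epsilon\le\frac12$, let $n^*$ be the least $n$ such that $\lambda_n(\phi)\le\epsilon$ for every obedient outcome $\phi$ of every game with at most $\ell$ actions and sender utilities in $[0,G]$. Then
$$n^*=\Theta\big(G+\log\ell+\log(1/\epsilon)\big),$$
with constants that depend only on the law of $\theta_i$.
\end{theorem}

The last result shows that, without close calls, every obedient outcome can still be obtained at a finite price.

\begin{theorem}\label{thm:price}
Every obedient outcome $\phi$ satisfies $\lambda(\phi)\le\cmin\,(C(\phi)/m+4)$. If $\phi$ is also deterministic and $\cmax<\infty$, then $\lambda_n(\phi)\ge\cmin\,C(\phi)/\cmax$ for all $n$. In particular, if all stakes equal $\delta$, every deterministic obedient outcome satisfies
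$$C(\phi)\ \le\ \lambda(\phi)\ \le\ C(\phi)+4\delta.$$
\end{theorem}

For an outcome that uses two actions $0$ and $1$, the program has the closed form
$$C(\phi)=\min\{P(0),P(1)\}\cdot\max\{g(0,1),\,g(1,0),\,0\}.$$
In general, by duality for the transportation problem, $C(\phi)$ is half the maximum of $\E[\max\{g(a,a'),g(a',a)\}]$ over joint laws of $(a,a')$ with both marginals equal to $P$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

All our filters draw $a$ from $\phi(\omega)$, compute $z\in\{0,1\}^n$ from $a$, $\theta$ and independent randomness, and output $(a,z)$. We call them \emph{$\phi$-filters}. The following lemma is our test for equilibrium.

\begin{lemma}\label{lem:test}
Suppose that a $\phi$-filter, with $\phi$ obedient, and a number $w>0$ satisfy the following for all signals $(a,z)$ and $(a',z')$ of positive probability:
\begin{itemize}
\item[(a)] $\E[(2z_i-1)\theta_i\mid a,z]\ge w$ for all $i$.
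\item[(b)] $w\cdot d(z,z')\ge g(a,a')$.
\end{itemize}
Then forwarding the signal and playing it is an equilibrium with outcome $\phi$.
\end{lemma}

\begin{proof}
Given $a$, the vector $z$ is independent of $\omega$, so the posterior on $\omega$ given $(a,z)$ equals the posterior given $a$. Obedience and (a) now give (R). The left side of~\eqref{eq:S} is $g(a,a')$. By (a), the right side is at least $w\cdot d(z,z')$. So (b) gives (S).
\end{proof}

\subsection{The Parity Filter}

The filter is specified by integers $N,B\ge1$ and a nonempty set $\K_a\subseteq\{0,1\}^N$ for each $a\in A_\phi$. It uses $NB$ questions, divided into $N$ blocks of size $B$. The \emph{closest call} of a block is its question of smallest stake, with ties broken by independent uniform labels.

\begin{enumerate}
\item \textbf{Step 1:} Draw $a$ from $\phi(\omega)$.
\item \textbf{Step 2:} Compute $Y\in\{0,1\}^N$, where $Y_j$ is the parity of the right answers in block $j$.
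\item \textbf{Step 3:} Let $U_a(Y)$ be the lexicographically first of the points of $\K_a$ nearest to $Y$.
\item \textbf{Step 4:} Obtain $z$ from $y$ by reversing the answer to the closest call in each block where $U_a(Y)$ and $Y$ differ. Output $(a,z)$.
\end{enumerate}

The block parities of $z$ form the vector $U_a(Y)\in\K_a$. Let $\Lambda\ge1$ be the ratio of the larger to the smaller of $\Pr[y_i=0]$ and $\Pr[y_i=1]$, and put
$$w_B=m-\frac{2\Lambda(m_0+m_1)}{B}.$$

\begin{proposition}\label{prop:parity}
Let $\phi$ be obedient. If $w_B>0$ and $w_B\cdot d(\K_a,\K_{a'})\ge g(a,a')$ for all distinct $a,a'\in A_\phi$, then
$$\lambda_{NB}(\phi)\ \le\ \cmin\sum_aP(a)\,\E[d(Y,\K_a)]+N\big(e(B)-\cmin\big).$$
\end{proposition}

This implies Theorem~\ref{thm:main}(a). Take an integer $h\ge1$ with $mh\ge\max g$, let $N=h|A_\phi|$, and assign $h$ coordinates to each action. Let $\K_a$ contain only the indicator vector of the coordinates of $a$. Distinct sets are at distance $2h$, and $w_B\ge m/2$ for large $B$, so the proposition applies with $B=\lfloor n/N\rfloor$. Since $d(Y,\K_a)\le N$, its bound is at most $Ne(B)$.

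\subsection{Proof of Correctness of the Parity Filter}

The main step is to show that no signal, however unusual, lets the sender locate a cheap question.

\begin{lemma}\label{lem:posterior}
Every signal $(a,z)$ of the parity filter that has positive probability satisfies $\E[(2z_i-1)\theta_i\mid a,z]\ge w_B$ for all $i$.
\end{lemma}

\begin{proof}
Let $\bar z\in\K_a$ be the vector of block parities of $z$. Let $\mathcal F$ be the family of sets $F$ of blocks with $U_a(\bar z\oplus\mathbf 1_F)=\bar z$. These are the sets of blocks that the filter may have changed.

We first check that $\mathcal F$ is closed under taking subsets. Let $F'\subseteq F\in\mathcal F$, and let $\kappa\in\K_a$ satisfy $d(\bar z\oplus\mathbf 1_{F'},\kappa)\le|F'|$. Then
$$|F|\le d(\bar z\oplus\mathbf 1_F,\kappa)\le|F|-|F'|+d(\bar z\oplus\mathbf 1_{F'},\kappa)\le|F|,$$
so equality holds throughout. Thus $\kappa$ is no closer to $\bar z\oplus\mathbf 1_{F'}$ than $\bar z$ is. Moreover, $\kappa$ is a nearest point to $\bar z\oplus\mathbf 1_F$, so it does not precede $\bar z$. Hence $F'\in\mathcal F$.

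Let $D_j$ be the event that $y$ agrees with $z$ on block $j$. For a question $i$ in block $j$, let $E_i$ be the event that $y$ and $z$ differ on this block exactly at $i$, and that $i$ is the closest call of the block. Given $a$, the event that the filter outputs $z$ is the disjoint union of the events
\begin{equation}\label{eq:pieces}
\bigcap_{j\notin F}D_j\ \cap\ \bigcap_{j\in F}E_{i_j},
\end{equation}
over $F\in\mathcal F$ and all choices of one question $i_j$ in each block $j\in F$. For $i$ in block $j$ put $q_i=\Pr[E_i]/\Pr[D_j]$, and let $Q_j$ be the sum of the $q_i$ over block $j$.

Fix a question $i$ in block $j$, and let $S=\sum_{F\in\mathcal F,\,j\in F}\prod_{l\in F\setminus\{j\}}Q_l$. Blocks are independent, so
$$\Pr[E_i\mid a,z]=\frac{q_iS}{\sum_{F\in\mathcal F}\prod_{l\in F}Q_l}\le\frac{q_i}{1+Q_j}.$$
For the inequality, the sets that contain $j$ contribute $Q_jS$ to the denominator. The other sets contribute at least $S$, because $\mathcal F$ is closed under subsets.

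Let $v=z_i$, and let $k$ be the number of questions $i'$ in block $j$ with $z_{i'}=v$. All of them have $q_{i'}=q_i$, so $Q_j\ge kq_i$ and $\Pr[E_i\mid a,z]\le1/k$. On the other hand, if $y$ differs from $z$ on the block exactly at $i$, then $i$ is one of $B-k+1$ questions with right answer $1-v$. These are equally likely to be the closest call, so $q_i\le\Lambda/(B-k+1)$. One of $k$ and $B-k+1$ exceeds $B/2$, and therefore
$$\Pr[E_i\mid a,z]\le2\Lambda/B.$$

Finally, consider the stake $c_i$ on each event~\eqref{eq:pieces} of positive probability. Only the factor for block $j$ matters. Given $D_j$, we have $y_i=v$ and the mean of $c_i$ is $m_v$. Given the right answers, the stakes are independent, and the probability that $i'$ is the closest call is nondecreasing in $c_i$ if $i'\ne i$ and nonincreasing in $c_i$ if $i'=i$. A random variable has nonnegative covariance with any bounded nondecreasing function of itself. So given $E_{i'}$ with $i'\ne i$, we have $y_i=v$ and the mean of $c_i$ is at least $m_v$. Given $E_i$, we have $y_i=1-v$ and the mean of $c_i$ is at most $m_{1-v}$. It follows that
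$$\E[(2z_i-1)\theta_i\mid a,z]\ \ge\ m_v-\Pr[E_i\mid a,z]\,(m_0+m_1)\ \ge\ w_B.$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
If $(a,z)$ and $(a',z')$ are signals, their block parities differ in at least $d(\K_a,\K_{a'})$ places, so $d(z,z')\ge d(\K_a,\K_{a'})$. Lemmas~\ref{lem:test} and~\ref{lem:posterior} give an equilibrium with outcome $\phi$. Its loss is the expected sum of the smallest stakes of the $d(Y,\K_a)$ changed blocks. Write each smallest stake as $\cmin$ plus a nonnegative excess. The excesses of all $N$ blocks have total expectation $N(e(B)-\cmin)$, and $Y$ is independent of $a$. This gives the bound.
\end{proof}

\subsection{Necessity of Close Calls}

We now prove Theorem~\ref{thm:main}(b). Write $V_t(p')$ for the value $V_t(\Gamma)$ when the prior is replaced by $p'$.

\begin{lemma}\label{lem:usc}
The function $V_t$ is bounded and upper semicontinuous on $\Delta(\Omega)$.
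\end{lemma}

\begin{proof}
Boundedness is clear. A filtered equilibrium is a finite list of pairs, each consisting of a posterior and a mixed action, with weights under which the posteriors average to the prior. Conditions (R) and (S) are closed conditions on the pairs. They do not involve the weights, and they survive deleting or repeating pairs. By Carath\'eodory's theorem, $|\Omega|+1$ pairs suffice to preserve the prior and $t$'s utility. The weighted lists of this length that satisfy (R) and (S) form a compact set, on which the prior and the utility are continuous. The claim follows.
\end{proof}

Assume that $\cmin>0$, and consider a filtered equilibrium of $\Gamma_n$ with loss $L$. Let $X$ be the message and let $Z=z(X)$. If some $z_i(x)$ is fractional, then $\E[\theta_i\mid x]=0$, so the loss given $x$ is at least $\frac12\E[c_i\mid x]\ge\cmin/2$. If $z(x)$ is binary, the loss given $x$ is at least $\cmin\Pr[Z\ne y\mid x]$. Hence $\Pr[Z\ne y]\le2L/\cmin$.

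Let $p_Z$ be the posterior on $\omega$ given $Z$. Its expected total variation distance from $p$ equals the distance between the law of $(\omega,Z)$ and the product of its marginals. Since $y$ is independent of $\omega$, each of these two laws is within $\Pr[Z\ne y]$ of the law of $(\omega,y)$. Therefore
\begin{equation}\label{eq:tv}
\E\|p_Z-p\|_{TV}\le4L/\cmin.
\end{equation}

For two messages with $z(x)=z(x')$, the right side of~\eqref{eq:S} vanishes. So the messages with a given value of $Z$ form a filtered equilibrium of $\Gamma$ with prior $p_Z$, and
\begin{equation}\label{eq:split}
\E[u_t(\omega,a)]\le\E[V_t(p_Z)].
\end{equation}

Suppose that $\sup_nV_t(\Gamma_n)=W_t(\Gamma)$, and take equilibria in which $\E[u_t(\omega,a)]-L\to W_t(\Gamma)$. Their outcomes are obedient, so $\E[u_t(\omega,a)]\le W_t(\Gamma)$. Thus $L\to0$ and $\E[u_t(\omega,a)]\to W_t(\Gamma)$. By~\eqref{eq:tv}, $p_Z\to p$ in probability. Now \eqref{eq:split} and Lemma~\ref{lem:usc} give $W_t(\Gamma)\le V_t(\Gamma)$, which proves part (b).

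\section{Proof of Theorem~\ref{thm:number}}\label{sec:number}

Let $\tau=\Pr[\theta_i=0]\in(0,1)$. All constants in this section depend only on the law of $\theta_i$.

\subsection{A Filter That Writes on the Ties}

Define $\gamma>0$ by $2^{-2\gamma}=1-\tau/4$, and choose $\beta\in(0,\frac12)$ whose binary entropy is at most $\gamma/2$. Let $n\ge K(G+\log\ell+\log(1/\epsilon))$ for a large constant $K$, and let $J=\lfloor\gamma n\rfloor$. Since $2^J\ge\ell$, we can fix distinct vectors $\xi_a\in\F_2^J$ for $a\in A$.

\begin{lemma}\label{lem:matrix}
There is a $J\times n$ matrix $H$ over $\F_2$ such that:
\begin{itemize}
\item[(a)] If $Hz=\xi_a$ and $Hz'=\xi_{a'}$ with $a\ne a'$, then $d(z,z')>\beta n$.
\item[(b)] If the columns are kept independently, each with probability at least $\tau/2$, then the kept columns fail to span $\F_2^J$ with probability at most $\eta:=3\cdot2^{-\gamma n}$.
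\end{itemize}
\end{lemma}

\begin{proof}
Draw $H$ uniformly. At most $2^{\gamma n/2}$ vectors have weight at most $\beta n$. Each is mapped to a given nonzero vector $\xi_a+\xi_{a'}$ with probability at most $2^{-J}$. So (a) fails with probability at most $\ell^2\,2^{1-\gamma n/2}\le\frac13$.

For (b), by monotonicity we may assume that each column is kept with probability exactly $\tau/2$. A fixed set $T$ of columns fails to span only if some nonzero vector is orthogonal to all of them. Over the choice of $H$, this has probability at most $2^{J-|T|}$. Averaging over $T$ gives at most $2^J(1-\tau/4)^n\le2^{-\gamma n}$. By Markov's inequality, (b) fails with probability at most $\frac13$.
\end{proof}

Call $\theta$ \emph{good} if the columns indexed by its ties $\{i:\theta_i=0\}$ span $\F_2^J$. By Lemma~\ref{lem:matrix}(b), $\theta$ is good with probability at least $1-\eta$. The filter is as follows.

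\begin{enumerate}
\item \textbf{Step 1:} Draw $a$ from $\phi(\omega)$.
\item \textbf{Step 2:} If $\theta$ is good, set $\theta'=\theta$. Otherwise draw $\theta'$ afresh from the prior conditioned on being good.
\item \textbf{Step 3:} Draw $z$ uniformly among the solutions of $Hz=\xi_a$ that have $z_i=\mathbf 1[\theta'_i>0]$ whenever $\theta'_i\ne0$. Output $(a,z)$.
\end{enumerate}

To compute the posteriors, we compare this with a reference experiment that reports the right answer when $\theta_i\ne0$ and a fair coin when $\theta_i=0$. Let $\nu_z$ be the posterior on $\theta$ after the report $z$. Under $\nu_z$ the coordinates are independent, each is a tie with probability at least $\tau/2$, and $(2z_i-1)\theta_i$ has mean at least
$$w_0:=\min\big\{\E[\max(\theta_1,0)],\ \E[\max(-\theta_1,0)]\big\}>0.$$

If $\theta'$ is good and has tie set $T$, Step 3 picks each admissible $z$ with probability $2^{J-|T|}$. This is $2^J$ times its probability in the reference experiment. So the law of $\theta'$ given $(a,z)$ is $\nu_z$ conditioned on being good. By Lemma~\ref{lem:matrix}(b), this law is within $\eta$ of $\nu_z$ in total variation.

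The triple $(a,\theta',z)$ has the same law whether or not $\theta$ is good, so $\Pr[\theta\ne\theta'\mid a,z]\le\eta$. Hence the law of $\theta$ given $(a,z)$ is within $2\eta$ of $\nu_z$, and
$$\E[(2z_i-1)\theta_i\mid a,z]\ge w_0-4\eta\,\cmax\ge w_0/2.$$
For large $K$ we also have $\beta nw_0/2\ge G\ge g(a,a')$. By Lemmas~\ref{lem:test} and~\ref{lem:matrix}(a), we obtain an equilibrium with outcome $\phi$. There is no loss when $\theta$ is good, so $L\le\eta\,n\,\cmax\le\epsilon$ for large $K$. This proves the upper bound on $n^*$.

\subsection{A Matching Lower Bound}

Let $\Omega=A=\{1,\dots,\ell\}$ with the uniform prior, $u_r=\mathbf 1[a=\omega]$ and $u_s=G\cdot\mathbf 1[a\ne\omega]$. Let $\phi$ be the outcome $a=\omega$. In an equilibrium with this outcome, each message is sent for only one value of $\omega$. If $x$ and $x'$ belong to different values, \eqref{eq:S} gives
\begin{equation}\label{eq:sep}
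G\le\sum_i\E[\theta_i\mid x]\,\big(z_i(x)-z_i(x')\big)\le\cmax\,d(z(x),z(x')).
\end{equation}
We draw three conclusions.

First, $n\ge G/\cmax$.

Second, suppose that $\E[\theta_i\mid x]$ and $\E[\theta_i\mid x']$ have the same sign in $\{-,0,+\}$ for every $i$. Then the middle term of~\eqref{eq:sep} vanishes by (R), which is impossible. So $\ell\le3^n$.

Third, let $d_\omega(\theta)=\E[d(z(X),y)\mid\omega,\theta]$, where $X$ is the message. By~\eqref{eq:sep} and the triangle inequality, $d_\omega(\theta)+d_{\omega'}(\theta)\ge G/\cmax$ almost surely whenever $\omega\ne\omega'$. So the average of $d_\omega(\theta)$ over $\omega$ is at least $G/(2\cmax)$. Every wrong answer costs at least $\min_ic_i$, and therefore
\begin{equation}\label{eq:rate}
\lambda_n(\phi)\ge\frac{G\,e(n)}{2\cmax}.
\end{equation}
This holds for any bounded stakes. In the present case $e(n)\ge c_+(1-\tau)^n$, where $c_+$ is the smallest positive stake. Thus $\lambda_n(\phi)\le\epsilon$ implies $\log(1/\epsilon)=O(n)$. The three conclusions together prove the lower bound on $n^*$.

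\section{Proof of Theorem~\ref{thm:price}}\label{sec:price}

In the program $C(\phi)$, the variable $\rho_a$ measures how far from the right answers the filter goes when it recommends $a$. By the triangle inequality, a lie from $a$ to $a'$ can be deterred by at most $\rho_a+\rho_{a'}$. We first make this precise, and then construct codes that nearly attain this bound for all pairs at once.

\subsection{The Lower Bound}

Consider a filtered equilibrium of $\Gamma_n$ with a deterministic outcome $\phi$, and let $X$ be the message. Each message $x$ leads to a pure action $a(x)$. Moreover, $a(X)$ is a function of $\omega$, so it is independent of $\theta$. Put
$$\rho_a=\cmax\,\E[d(z(X),y)\mid a(X)=a].$$
Fix $a,a'\in A_\phi$. For messages with $a(x)=a$ and $a(x')=a'$, and for every $y$, inequality~\eqref{eq:S} gives
$$\E[u_s(\omega,a')-u_s(\omega,a)\mid x]\le\cmax\big(d(z(x),y)+d(z(x'),y)\big).$$
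Draw $\theta$ from its prior. Then draw $x$ and $x'$ from the laws of the message given $(\theta,a)$ and given $(\theta,a')$. Since $\theta$ is independent of the action, $(\theta,x)$ has the equilibrium law conditional on $a$, and $(\theta,x')$ has the equilibrium law conditional on $a'$. Taking expectations gives $g(a,a')\le\rho_a+\rho_{a'}$. So $\rho$ is feasible, and
$$L\ge\cmin\,\E[d(z(X),y)]=\frac{\cmin}{\cmax}\sum_aP(a)\rho_a\ge\frac{\cmin}{\cmax}\,C(\phi).$$

\subsection{The Upper Bound}

\begin{lemma}\label{lem:bch}
For every finite family of integers $k_a\ge0$ there are an integer $N$ and nonempty sets $\K_a\subseteq\{0,1\}^N$ such that:
\begin{itemize}
\item[(a)] $d(\K_a,\K_{a'})\ge k_a+k_{a'}+1$ whenever $a\ne a'$.
\item[(b)] $\E[d(Y,\K_a)]\le k_a+3$ for $Y$ uniform on $\{0,1\}^N$.
\end{itemize}
\end{lemma}

The proof uses Weil's bound~\cite[Theorem 5.38]{LN} in the following form. If $q$ is a power of $2$, $\mathrm{Tr}:\F_q\to\F_2$ is the trace, and $f\in\F_q[x]$ has odd degree, then
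$$\Big|\sum_{x\in\F_q}(-1)^{\mathrm{Tr}f(x)}\Big|\le(\deg f-1)\sqrt q.$$

\begin{proof}
Let $R\ge1$ be an integer with $R\ge k_a$ for all $a$. Let $q$ be a large power of $2$, let $N=q-1$, and index the coordinates by the nonzero elements of $\F_q$. Define
$$\psi(x)=(x,x^3,\dots,x^{2R+1})\in\F_q^{R+1},\qquad\sigma(v)=\sum_{x\ne0}v_x\,\psi(x)\quad\mbox{for } v\in\{0,1\}^N.$$
Choose distinct elements $\xi_a\in\F_q$, and put
$$\mathcal B_a=\{v:\sigma(v)=(0,\dots,0,\xi_a)\},\qquad\K_a=\{v:d(v,\mathcal B_a)\le R-k_a\}.$$

\textbf{Proof of (a):} This is the BCH bound. The difference of a word in $\mathcal B_a$ and a word in $\mathcal B_{a'}$ is a nonzero $v$ with $\sum_xv_xx^j=0$ for all odd $j<2R$. Squaring extends this to all $j=1,\dots,2R$. Any $2R$ of the vectors $(x,x^2,\dots,x^{2R})$ with $x\ne0$ are linearly independent, by the Vandermonde determinant. So $v$ has weight at least $2R+1$, and
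$$d(\K_a,\K_{a'})\ge2R+1-(R-k_a)-(R-k_{a'})=k_a+k_{a'}+1.$$

\textbf{Proof of (b):} Let $S=\psi(x_1)+\dots+\psi(x_{R+2})$, where the $x_l$ are independent and uniform in $\F_q$. The characters of $\F_q^{R+1}$ are $\chi_b(\zeta)=(-1)^{\mathrm{Tr}(b\cdot\zeta)}$ for $b\in\F_q^{R+1}$. For $b\ne0$, the polynomial $b\cdot\psi(x)$ has odd degree at most $2R+1$, so Weil's bound gives $|\E\chi_b(S)|\le(2R/\sqrt q)^{R+2}$. By Parseval's identity,
$$q^{R+1}\sum_\zeta\Pr[S=\zeta]^2=\sum_b|\E\chi_b(S)|^2\le1+\eta,\qquad\mbox{where }\ \eta=\frac{(2R)^{2R+4}}{q}.$$
By the Cauchy--Schwarz inequality, the support $T$ of $S$ has density at least $1/(1+\eta)\ge1-\eta$. Take $q$ so large that $\eta\le1/(R+2)$.

Every element of $T$ equals $\sigma(v)$ for some $v$ of weight at most $R+2$, since $\psi(0)=0$ and repeated terms cancel. The density of $T$ exceeds $\frac12$, so $T+T=\F_q^{R+1}$. Thus every element of $\F_q^{R+1}$ equals $\sigma(v)$ for some $v$ of weight at most $2R+4$. In particular, $\mathcal B_a$ is nonempty and $\sigma(Y)$ is uniform.

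The distance $d(Y,\mathcal B_a)$ is the least weight of a $v$ with $\sigma(v)=\sigma(Y)+(0,\dots,0,\xi_a)$. It is therefore at most $R+2$ with probability at least $1-\eta$, and always at most $2R+4$. Since $d(Y,\K_a)=\max\{0,\ d(Y,\mathcal B_a)-R+k_a\}$, we get
$$\E[d(Y,\K_a)]\le k_a+2+\eta(R+2)\le k_a+3.$$
\end{proof}

To finish the proof of Theorem~\ref{thm:price}, let $\rho$ be optimal for $C(\phi)$ and set $k_a=\lceil\rho_a/m\rceil$. Use the sets of Lemma~\ref{lem:bch} in the parity filter, keep $N$ fixed, and let $B\to\infty$. Since $w_B\to m$, for large $B$ and all $a\ne a'$ we have
$$w_B\,(k_a+k_{a'}+1)\ge m(k_a+k_{a'})\ge\rho_a+\rho_{a'}\ge g(a,a'),$$
so Proposition~\ref{prop:parity} applies. The block parities are independent, and each equals $1$ with probability $\frac12\big(1-(1-2\Pr[y_i=1])^B\big)\to\frac12$. So the law of $Y$ tends to the uniform law. Also $e(B)\to\cmin$. We conclude that
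$$\lambda(\phi)\le\cmin\sum_aP(a)(k_a+3)\le\cmin\big(C(\phi)/m+4\big).$$
If all stakes equal $\delta$, then $\cmin=\cmax=m=\delta$, which gives the last assertion of the theorem.

\section{Conclusion}\label{sec:conclusion}

A filter can tie a contested recommendation to the answers of agreed questions, so that the sender cannot change the former without damaging the latter. With close calls this costs nothing in the limit. With equal stakes $\delta$, its cost for a deterministic obedient outcome is $C(\phi)$ up to $4\delta$. Two questions remain open. For stakes that vary but stay away from zero, the leading terms of the bounds in Theorem~\ref{thm:price} differ by the factor $\cmax/m$, and we do not know the right constant. For randomized outcomes, a filter may correlate the recommended action with the agreed questions. Our lower bound does not cover such filters, so the price of a randomized outcome is open even for equal stakes.

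\begin{thebibliography}{99}

\bibitem{AP} R. J. Anderson and F. A. P. Petitcolas (1998): \emph{On the limits of steganography}. IEEE Journal on Selected Areas in Communications 16(4).

\bibitem{AGT} I. Arieli, I. Geffner and M. Tennenholtz (2025): \emph{Optimal information design in sender-receiver cheap talk interactions}. TARK 2025. arXiv:2401.03671.

\bibitem{AER} A. Atakan, M. Ekmekci and L. Renou (2021): \emph{Cross-verification and persuasive cheap talk}. arXiv:2102.13562.

\bibitem{AB} D. Austen-Smith and J. S. Banks (2000): \emph{Cheap talk and burned money}. Journal of Economic Theory 91(1).

\bibitem{CH} A. Chakraborty and R. Harbaugh (2007): \emph{Comparative cheap talk}. Journal of Economic Theory 132(1).

\bibitem{FGLS} J. Fridrich, M. Goljan, P. Lison\v{e}k and D. Soukal (2005): \emph{Writing on wet paper}. IEEE Transactions on Signal Processing 53(10).

\bibitem{Ivanov} M. Ivanov (2010): \emph{Informational control and organizational design}. Journal of Economic Theory 145(2).

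\bibitem{JS} M. O. Jackson and H. F. Sonnenschein (2007): \emph{Overcoming incentive constraints by linking decisions}. Econometrica 75(1).

\bibitem{KG} E. Kamenica and M. Gentzkow (2011): \emph{Bayesian persuasion}. American Economic Review 101(6).

\bibitem{Krahmer} D. Kr\"ahmer (2021): \emph{Information design and strategic communication}. American Economic Review: Insights 3(1).

\bibitem{LN} R. Lidl and H. Niederreiter (1997): \emph{Finite Fields}, second edition. Cambridge University Press.

\bibitem{LL} X. Lin and C. Liu (2024): \emph{Credible persuasion}. Journal of Political Economy 132(7). arXiv:2205.03495.

\bibitem{LR} E. Lipnowski and D. Ravid (2020): \emph{Cheap talk with transparent motives}. Econometrica 88(4).

\bibitem{LS} Q. Lyu and W. Suen (2022): \emph{Information design in cheap talk}. arXiv:2207.04929.

\bibitem{Tiet} A. Tiet\"av\"ainen (1987): \emph{On the covering radius of long binary BCH codes}. Discrete Applied Mathematics 16(1).

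\end{thebibliography}

\end{document}
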